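# A Direct Proof of the Soundness of Here-and-There with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fandinno and Lifschitz proved that two answer set programs with counting are strongly equivalent whenever their first-order translations are equivalent in the deductive system $HT_\#$. Their proof passes through two infinitary deductive systems and an $\omega$-completeness theorem. This paper gives a short proof of the same theorem that uses none of these. It reads the counting axioms as definitions in three-valued logic and unfolds one recursion. When the set of precomputed terms is countable, the same truth values also give a short proof of their completeness theorem for the infinitary system $HT^\omega_\#$.

## 1 Introduction

Two answer set programs are strongly equivalent when either can replace the other inside any larger program without changing the stable models (Lifschitz et al. 2001). One way to certify this is to translate both programs into first-order sentences and to prove the sentences equivalent in a suitable subsystem of classical logic.

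Lifschitz et al. (2019) defined such a translation, $\tau^*$, for the language mini-GRINGO, and Lifschitz (2022) extended it to the counting aggregate. Fandinno and Lifschitz (2025) then introduced the deductive system $HT_\#$, which is designed for aggregates with a variable bound. It can justify, for instance, replacing the first of these rules by the second:

$$
\begin{aligned}
q&\leftarrow \mathit{count}\{X:p(X)\}\ge Y\land Y\ge 2,\\
q&\leftarrow \mathit{count}\{X:p(X)\}\ge 2.
\end{aligned}
$$

Their main theorem says that every equivalence between translated programs that is provable in $HT_\#$ is a strong equivalence.

This paper proves that theorem directly. After the definitions in Section 2, Section 3 extends any assignment of the truth values $0,\frac12,1$ from atoms to sentences, using the counting axioms of $HT_\#$ as defining equations. Those axioms are then true by construction. What needs checking is that the predicates so defined really count, and this comes down to the fact that a finite set can be listed in increasing order in exactly one way. Section 4 compares this argument with the original one.

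Section 5 treats the system $HT^\omega_\#$, which Fandinno and Lifschitz showed to be both sound and complete for strong equivalence. That result is reproved for a countable set of precomputed terms, a restriction that completeness turns out to need. The main theorem is proved without it.

The translations are spelled out in Appendix A, and the proofs are in Appendix B. They rely on two general facts, both stated in Section 2.2: the here-and-there characterization of strong equivalence, and the soundness of intuitionistic logic. No earlier result about counting or about $\tau^*$ is assumed.

## 2 Background

The language and the deductive systems are those of Fandinno and Lifschitz (2025). Numerals are identified with integers.

### 2.1 Programs

*Precomputed terms* form a totally ordered set that includes the integers and the symbolic constants. The integers have their usual order, and no other term lies between two of them. *Terms* are built from precomputed terms and variables by the operations $|\ |$, $+$, $-$, $\times$, $/$, $\backslash$ and $..$ (interval).

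A *literal* is an atom $p(\mathbf t)$ preceded by at most two occurrences of *not*. A *comparison* joins two terms by one of $=,\ne,<,>,\le,\ge$. An *aggregate atom* has the form

$$\mathit{count}\{\mathbf X:\mathbf L\}\ge t\qquad\text{or}\qquad \mathit{count}\{\mathbf X:\mathbf L\}\le t .$$

Here $\mathbf L$ is a conjunction of literals and comparisons, $\mathbf X$ lists distinct variables of $\mathbf L$, and $t$ contains no interval.

A *rule* has a head, which is $p(\mathbf t)$, $\{p(\mathbf t)\}$ or empty, and a body, which is a conjunction of literals, comparisons and aggregate atoms. A variable is *global* in a rule if it occurs somewhere outside the expressions $\mathbf X:\mathbf L$. A *program* is a finite set of rules in which no member of any list $\mathbf X$ is global.

The meaning of a program $\Pi$ is given by an infinitary propositional formula $\tau\Pi$ (Appendix A). It is built from *precomputed atoms*, that is, atoms whose arguments are precomputed terms.

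### 2.2 Strong equivalence and truth values

Programs $\Pi_1$ and $\Pi_2$ are *strongly equivalent* if $\{\tau\Pi_1\}\cup\Phi$ and $\{\tau\Pi_2\}\cup\Phi$ have the same stable models (Truszczynski 2012) for every set $\Phi$ of such formulas.

On the truth values $0,\frac12,1$ (Heyting 1930; Gödel 1932), conjunction is minimum and disjunction is maximum. The empty conjunction is $1$ and the empty disjunction is $0$. The value $a\to b$ is $1$ if $a\le b$, and $b$ otherwise; $\neg a$ is $a\to0$. Thus $a\leftrightarrow b$ is $1$ exactly when $a=b$, and

$$a\land b\le c\quad\text{iff}\quad a\le(b\to c). \tag{1}$$

Every nonempty family of truth values attains its minimum and maximum. Hence, by monotonicity,

$$a\land\bigvee_i b_i=\bigvee_i(a\land b_i),\qquad
a\to\bigwedge_i b_i=\bigwedge_i(a\to b_i),\qquad
\neg\bigvee_i b_i=\bigwedge_i\neg b_i . \tag{2}$$

These identities hold for the empty family too.

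A *valuation* $e$ assigns a truth value to each precomputed atom, and so to each infinitary formula. Valuations are another notation for HT-interpretations $\langle\mathcal X,\mathcal Y\rangle$: the atoms in $\mathcal X$ have value $1$, and those in $\mathcal Y$ have a positive value. By induction, $e(F)>0$ iff $\mathcal Y$ satisfies $F$, and $e(F)=1$ iff $\langle\mathcal X,\mathcal Y\rangle$ satisfies $F$.

The first fact to be used is that two infinitary formulas are strongly equivalent iff they are satisfied by the same HT-interpretations (Harrison et al. 2017, Theorem 3). In the present notation:

$$\begin{gathered}\Pi_1\text{ and }\Pi_2\text{ are strongly equivalent iff}\\ \tau\Pi_1\text{ and }\tau\Pi_2\text{ have value }1\text{ under the same valuations.}\end{gathered} \tag{3}$$

The second fact is the soundness of intuitionistic predicate logic for complete Heyting algebras (Rasiowa and Sikorski 1963), of which $\{0,\frac12,1\}$ is one. Let predicates take values in such an algebra, let equality be identity, and let $\forall$ and $\exists$ be meet and join over a nonempty domain for each sort. Call a sequent $\Gamma\Rightarrow G$ *correct* if, for all values of its free variables, the meet of the values of $\Gamma$ is at most the value of $G$. Then the axioms of intuitionistic natural deduction with equality are correct, and its rules preserve correctness.

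### 2.3 Representing programs by formulas

Formulas have a sort *general*, for precomputed terms, and a subsort *integer*. The letters $I,J,K,N$ are integer variables. The signature $\sigma_0$ consists of the precomputed terms, the integer functions $|\ |,+,-,\times$, the comparison symbols, and the predicate symbols of programs. The set $\mathit{Std}$ consists of the sentences over $\sigma_0$ that contain no predicate symbols of programs and are true of the precomputed terms, with their order and arithmetic.

Let $\mathbf X,\mathbf V$ be disjoint lists of distinct general variables that include all free variables of a formula $F$ over $\sigma_0$. For each such triple there are three more predicates, which form atoms

$$\mathit{Atleast}^{\mathbf X;\mathbf V}_F(\mathbf V,Y),\qquad
\mathit{Atmost}^{\mathbf X;\mathbf V}_F(\mathbf V,Y),\qquad
\mathit{Start}^{\mathbf X;\mathbf V}_F(\mathbf X,\mathbf V,N).$$

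Adding the predicates of the first two kinds to $\sigma_0$ gives $\sigma_1$, and adding all three kinds gives $\sigma_2$. The indices are omitted when they are fixed. The translation $\tau^*\Pi$ is a sentence over $\sigma_1$ (Appendix A). The result of substituting $t$ for the free occurrences of $X$ in $F$ is written $F^X_t$.

## 3 Deductive system $HT_\#$

### 3.1 Axioms of $HT_\#$

The system adds to intuitionistic logic with equality over $\sigma_2$ the sentences $\mathit{Std}$ and the following axioms, with free variables read universally.

- The schemas of Hosoi (1966) and of Lifschitz et al. (2007):

$$F\lor(F\to G)\lor\neg G, \tag{4}$$

$$\exists X(F\to\forall X\,F). \tag{5}$$

- The induction schema $\mathit{Ind}$:

$$F^N_0\land\forall N(N\ge0\land F\to F^N_{N+1})\to\forall N(N\ge0\to F).$$

- The axioms $D_0$, in which $\mathbf U$ is fresh and tuples are compared lexicographically:

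$$\begin{gathered}
N\le0\to\mathit{Start}(\mathbf X,\mathbf V,N),\qquad\quad
\mathit{Start}(\mathbf X,\mathbf V,1)\leftrightarrow F,\\
N>0\to\big(\mathit{Start}(\mathbf X,\mathbf V,N+1)\leftrightarrow F\land\exists\mathbf U(\mathbf X<\mathbf U\land\mathit{Start}(\mathbf U,\mathbf V,N))\big).
\end{gathered}$$

- The axioms $D_1$:

$$\begin{aligned}
\mathit{Atleast}(\mathbf V,Y)&\leftrightarrow\exists\mathbf XN(\mathit{Start}(\mathbf X,\mathbf V,N)\land N\ge Y),\\
\mathit{Atmost}(\mathbf V,Y)&\leftrightarrow\forall\mathbf XN(\mathit{Start}(\mathbf X,\mathbf V,N)\to N\le Y).
\end{aligned}$$

**Theorem 1** (Fandinno and Lifschitz 2025, Theorem 1). *Programs $\Pi_1$ and $\Pi_2$ are strongly equivalent whenever $HT_\#$ proves $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$.*

For example, the translations of the two rules in the introduction simplify to $\forall Y(\mathit{Atleast}(Y)\land Y\ge2\to q)$ and $\mathit{Atleast}(2)\to q$. The second is a special case of the first. The first follows from the second by $D_1$ and the transitivity of $\ge$.

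### 3.2 The axioms as definitions

A valuation $e$ is extended to all sentences over $\sigma_2$ in three steps. Throughout, arithmetic terms in arguments are evaluated, connectives act as in Section 2.2, and $\forall$ and $\exists$ take the minimum and maximum over the precomputed terms of the relevant sort.

*Step 1.* A comparison has value $1$ if it is true and $0$ if it is false. This determines $e$ on the sentences over $\sigma_0$.

*Step 2.* Fix $\mathbf X,\mathbf V,F$ and a tuple $\mathbf v$ of precomputed terms, and put $f(\mathbf x)=e(F^{\mathbf X,\mathbf V}_{\mathbf x,\mathbf v})$. Since $F$ is over $\sigma_0$, this value is already defined. Give $\mathit{Start}(\mathbf x,\mathbf v,n)$ the value $s(\mathbf x,n)$ that $D_0$ prescribes:

$$\begin{aligned}
s(\mathbf x,n)&=1\quad(n\le0),\qquad\quad s(\mathbf x,1)=f(\mathbf x),\\
s(\mathbf x,n+1)&=f(\mathbf x)\land\bigvee_{\mathbf u>\mathbf x}s(\mathbf u,n)\quad(n>0).
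\end{aligned} \tag{6}$$

*Step 3.* Give $\mathit{Atleast}(\mathbf v,r)$ and $\mathit{Atmost}(\mathbf v,r)$ the values of the corresponding right-hand sides of $D_1$.

The three propositions below hold for every valuation $e$.

**Proposition 1.** *Every sentence provable in $HT_\#$ has value $1$.*

Let $\Delta$ range over the finite sets of tuples of precomputed terms of the same length as $\mathbf X$, and put $f(\Delta)=\bigwedge_{\mathbf x\in\Delta}f(\mathbf x)$.

**Proposition 2.** *For every precomputed term $r$,*

$$e(\mathit{Atleast}(\mathbf v,r))=\bigvee_{|\Delta|\ge r}f(\Delta),\qquad
e(\mathit{Atmost}(\mathbf v,r))=\bigwedge_{|\Delta|>r}\neg f(\Delta). \tag{7}$$

These are the expressions by which $\tau$ defines the two aggregates, which leads to the next statement.

**Proposition 3.** *For every program $\Pi$, $e(\tau^*\Pi)=e(\tau\Pi)$.*

The propositions are proved in Appendix B.1.

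*Proof of Theorem 1.* For every valuation $e$, Propositions 1 and 3 give

$$e(\tau\Pi_1)=e(\tau^*\Pi_1)=e(\tau^*\Pi_2)=e(\tau\Pi_2).$$

Now apply (3). $\square$

## 4 Comparison with the original proof

The only earlier proof of Theorem 1 known to me is in Appendix B.8 of Fandinno and Lifschitz (2025). It has three parts:

1. It derives $D_1$ from $D_0$ in an auxiliary system with $\omega$-rules, by a series of formal derivations about counting quantifiers.
2. It removes $\mathit{Start}$ by a conservative extension lemma and so arrives at a proof in $HT^\omega_\#$. This step uses the $\omega$-completeness theorem of Fandinno and Lifschitz (2023).
3. It passes from $HT^\omega_\#$ to strong equivalence through standard HT-interpretations, grounding, and Theorem 1 of Lifschitz (2022).

In that argument the meanings of $\mathit{Atleast}$ and $\mathit{Atmost}$ come from a different set of axioms, so $D_1$ has to be derived. Here $D_1$ is their definition, and its right-hand sides are compared with $\tau$ directly. Parts 1 and 2 give way to the calculation in Proposition 2, and part 3 to Proposition 3. No formal derivation is constructed, no completeness theorem for a deductive system is used, and the three values handle both worlds at once.

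Several ingredients have precedents. Harrison et al. (2016) prove the soundness of a first-order system by lifting propositional HT-interpretations to first-order ones. Formula (9) below is a three-valued counterpart of the interpretation of $\mathit{Start}$ in the conservative extension lemma just mentioned. The proof of Proposition 3 follows the structure of the translations, as do the arguments of Lifschitz et al. (2019) and Lifschitz (2022).

## 5 Deductive system $HT^\omega_\#$

For a precomputed term $r$, the formulas $\exists_{\ge r}\mathbf X\,F$ and $\exists_{\le r}\mathbf X\,F$ are defined as follows. If $r$ is an integer $n$, with $n>0$ in the first case and $n\ge0$ in the second, they are

$$\exists\mathbf X_1\cdots\mathbf X_n\Big(\bigwedge_i F^{\mathbf X}_{\mathbf X_i}\land\bigwedge_{i<j}\neg(\mathbf X_i=\mathbf X_j)\Big),\qquad
\forall\mathbf X_1\cdots\mathbf X_{n+1}\Big(\bigwedge_i F^{\mathbf X}_{\mathbf X_i}\to\bigvee_{i<j}\mathbf X_i=\mathbf X_j\Big).$$

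For smaller $r$ they are $\top$ and $\bot$ respectively. For $r$ above all integers they are $\bot$ and $\top$. The set $\mathit{Defs}$ consists of the sentences

$$\forall\mathbf V(\mathit{Atleast}(\mathbf V,r)\leftrightarrow\exists_{\ge r}\mathbf X\,F),\qquad
\forall\mathbf V(\mathit{Atmost}(\mathbf V,r)\leftrightarrow\exists_{\le r}\mathbf X\,F). \tag{8}$$

The system $HT^\omega_\#$ is intuitionistic natural deduction with equality over $\sigma_1$, with the axioms (4), (5), $\mathit{Std}$ and $\mathit{Defs}$, and with an $\omega$-rule for each sort. That rule infers $\Gamma\Rightarrow\forall X\,F$ from the sequents $\Gamma\Rightarrow F^X_t$ for all precomputed terms $t$ of the sort of $X$.

**Theorem 2.** *If $HT^\omega_\#$ proves $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$, then the programs $\Pi_1$ and $\Pi_2$ are strongly equivalent. The converse holds if the set of precomputed terms is countable.*

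**Theorem 3.** *If the set of precomputed terms is countable, then $HT^\omega_\#$ proves every sentence over $\sigma_1$ that $HT_\#$ proves.*

These correspond to Theorems 4 and 5 of Fandinno and Lifschitz (2025). The set of precomputed terms is countable in the language of Lifschitz (2022). The 2025 paper allows additional symbols and does not mention cardinality. Appendix B.3 shows that the converse in Theorem 2 fails for an uncountable set.

The proofs are in Appendix B.2. They combine the choice of witnesses familiar from $\omega$-logic (Henkin 1954; Orey 1956) with the ordering of sentences by provable implication, as in completeness proofs for Gödel logics (Horn 1969; Baaz et al. 2007). Only instances of (4) and (5) need attention in the construction.

## 6 Conclusion

The soundness of $HT_\#$ for strong equivalence follows from two properties of valuations: they make the axioms true, and they give $\tau^*\Pi$ and $\tau\Pi$ the same value. The same proof covers any further axioms that have value $1$ under all valuations. The reduction of $HT_\#$ to classical logic and the provability of $\mathit{Defs}$ in $HT_\#$, also due to Fandinno and Lifschitz, are not needed here and have not been reproved.

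## Appendix A — Review of the translations $\tau$ and $\tau^*$

The definitions are those of Lifschitz (2022), with absolute value added and with division truncated toward zero, as in Fandinno and Lifschitz (2025).

**Terms.** A ground term $t$ has a set $[t]$ of values, and every term $t$ has a formula $\mathit{val}_t(Z)$. For precomputed $t$, $[t]=\{t\}$. For $t$ precomputed or a variable, $\mathit{val}_t(Z)$ is $Z=t$.

The table gives the other cases. In it, $i$ and $j$ range over the integers in $[t_1]$ and $[t_2]$, and $Q$ abbreviates $K\times|J|\le|I|<(K+1)\times|J|$. The formula $\mathit{val}_t(Z)$ is $\mathit{val}_{t_1}(I)\land\mathit{val}_{t_2}(J)\land C$, with the fresh variables $I$, $J$ and (where present) $K$ quantified existentially. In the first row, $t_2$ and $J$ are absent.

| $t$ | members of $[t]$ | $C$ |
|---|---|---|
| $\lvert t_1\rvert$ | $\lvert i\rvert$ | $Z=\lvert I\rvert$ |
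| $t_1\circ t_2$, where $\circ$ is $+$, $-$ or $\times$ | $i\circ j$ | $Z=I\circ J$ |
| $t_1/t_2$ | $\mathrm{trunc}(i/j)$ for $j\ne0$ | $Q\land((I\times J\ge0\land Z=K)\lor(I\times J<0\land Z=-K))$ |
| $t_1\backslash t_2$ | $i-j\cdot\mathrm{trunc}(i/j)$ for $j\ne0$ | $Q\land((I\times J\ge0\land Z=I-K\times J)\lor(I\times J<0\land Z=I+K\times J))$ |
| $t_1..t_2$ | the integers $k$ with $i\le k\le j$ | $I\le K\le J\land Z=K$ |

For tuples, $[\mathbf t]$ is the Cartesian product and $\mathit{val}_{\mathbf t}(\mathbf Z)$ is the conjunction.

**Bodies.** Each member $B$ of a body has a first-order translation $B^*$. Once its global variables have been replaced by precomputed terms, it also has a propositional translation $\tau B$. The variables $\mathbf Z,Z,Z_1,Z_2$ below are fresh.

| $B$ | $\tau B$ | $B^*$ |
|---|---|---|
| $p(\mathbf t)$ | $\bigvee_{\mathbf r\in[\mathbf t]}p(\mathbf r)$ | $\exists\mathbf Z(\mathit{val}_{\mathbf t}(\mathbf Z)\land p(\mathbf Z))$ |
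| $t_1\prec t_2$ | $\top$ if $r_1\prec r_2$ for some $r_1\in[t_1]$, $r_2\in[t_2]$; else $\bot$ | $\exists Z_1Z_2(\mathit{val}_{t_1}(Z_1)\land\mathit{val}_{t_2}(Z_2)\land Z_1\prec Z_2)$ |
| $\mathit{count}\{\mathbf X:\mathbf L\}\ge t$ | $\bigvee_{\lvert\Delta\rvert\ge r}\varphi_\Delta$ if $[t]=\{r\}$; else $\bot$ | $\exists Z(\mathit{val}_t(Z)\land\mathit{Atleast}^{\mathbf X;\mathbf V}_F(\mathbf V,Z))$ |
| $\mathit{count}\{\mathbf X:\mathbf L\}\le t$ | $\bigwedge_{\lvert\Delta\rvert>r}\neg\varphi_\Delta$ if $[t]=\{r\}$; else $\bot$ | $\exists Z(\mathit{val}_t(Z)\land\mathit{Atmost}^{\mathbf X;\mathbf V}_F(\mathbf V,Z))$ |

Each *not* in a literal puts a $\neg$ in front of $p$ in both columns of the first row. Both translations act on conjunctions member by member.

In the last two rows, $[t]$ has at most one element, because $t$ contains no interval. The list $\mathbf V$ consists of the global variables of $\mathbf L$, and $\mathbf W$ of its other variables outside $\mathbf X$. The formula $F$ is $\exists\mathbf W\,\mathbf L^*$, and

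$$\varphi_\Delta=\bigwedge_{\mathbf x\in\Delta}\ \bigvee_{\mathbf w}\ \tau\big(\mathbf L^{\mathbf X,\mathbf W}_{\mathbf x,\mathbf w}\big),$$

where $\mathbf w$ ranges over tuples of precomputed terms.

**Rules.** Let $R$ be a rule with body $\mathbf B$, and let $\theta$ range over the substitutions of precomputed terms for its global variables. Let $H(\mathbf Z)$ be $p(\mathbf Z)$ if the head is $p(\mathbf t)$, and $p(\mathbf Z)\lor\neg p(\mathbf Z)$ if the head is $\{p(\mathbf t)\}$. Then

$$\tau R=\bigwedge_\theta\Big(\tau(\mathbf B\theta)\to\bigwedge_{\mathbf r\in[\mathbf t\theta]}H(\mathbf r)\Big),$$

and $\tau^*R$ is the universal closure of $\mathbf B^*\land\mathit{val}_{\mathbf t}(\mathbf Z)\to H(\mathbf Z)$. If the head is empty, then $\tau R$ is $\bigwedge_\theta\neg\tau(\mathbf B\theta)$, and $\tau^*R$ is the universal closure of $\neg\mathbf B^*$. A program is translated as the conjunction of its rules.

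## Appendix B — Proofs

### B.1 Proofs of Propositions 1–3

#### B.1.1 Proof of Proposition 1

By the soundness of intuitionistic logic, it is enough to check that the added axioms have value $1$ when precomputed terms replace their free variables.

*$D_0$ and $D_1$.* These hold by Steps 2 and 3 of the definition of $e$.

*$\mathit{Std}$.* The atoms of these sentences have values in $\{0,1\}$, where the operations are classical.

*Schema (4).* If neither $F$ nor $\neg G$ has value $1$, then $e(F)\le\frac12\le e(G)$, so $F\to G$ has value $1$.

*Schema (5).* Choose $t$ that minimizes $e(F^X_t)$. Then $F^X_t\to\forall X\,F$ has value $1$.

*$\mathit{Ind}$.* Let $a$ be the value of the antecedent, and let $b_n=e(F^N_n)$. Then $a\le b_0$, and by (1), $a\land b_n\le b_{n+1}$ for all $n\ge0$. By induction, $a\le b_n$ for all $n\ge0$. So $a$ is at most the value of the consequent. $\square$

#### B.1.2 Proof of Proposition 2

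*Claim:* For $n\ge1$,

$$s(\mathbf x,n)=\bigvee_{|\Delta|=n,\ \min\Delta=\mathbf x}f(\Delta). \tag{9}$$

*Proof.* For $n=1$ both sides are $f(\mathbf x)$. If (9) holds for $n$, then (6) and (2) give

$$s(\mathbf x,n+1)=\bigvee_{|\Delta|=n,\ \min\Delta>\mathbf x}\big(f(\mathbf x)\land f(\Delta)\big).$$

The sets $\{\mathbf x\}\cup\Delta$ that arise here are exactly the sets of size $n+1$ with least element $\mathbf x$. $\square$

Put $c_n=\bigvee_{\mathbf x}s(\mathbf x,n)$. Then

$$c_n=\bigvee_{|\Delta|=n}f(\Delta)\qquad(n\ge0). \tag{10}$$

For $n\ge1$ this follows from (9), and for $n=0$ both sides are $1$. By Step 3 and (2),

$$e(\mathit{Atleast}(\mathbf v,r))=\bigvee_{n\ge r}c_n,\qquad
e(\mathit{Atmost}(\mathbf v,r))=\bigwedge_{n>r}\neg c_n,$$

where $n$ ranges over the integers. Negative $n$ can be dropped: a range that contains one also contains $0$, and $c_n=c_0=1$. Substituting (10) and applying (2) gives (7). $\square$

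#### B.1.3 Proof of Proposition 3

*Claim:* For a ground term $t$ and a precomputed term $r$, the value of $\mathit{val}_t(r)$ is $1$ if $r\in[t]$, and $0$ otherwise.

*Proof.* The formula contains only comparisons, so it is evaluated classically. Use induction on $t$; the case of a precomputed term is immediate. In each row of the table of terms, $C$ holds (for some $K$, where present) exactly when $Z$ is a number listed in the middle column. For $/$ and $\backslash$, this is because $Q$ says that $J\ne0$ and $K=\lfloor|I|/|J|\rfloor$. Then $\mathrm{trunc}(I/J)$ is $K$ if $I\times J\ge0$, and $-K$ otherwise. $\square$

It follows that, for any ground tuple $\mathbf t$ and any formula $G$ with no free variables besides $\mathbf Z$,

$$e\big(\exists\mathbf Z(\mathit{val}_{\mathbf t}(\mathbf Z)\land G)\big)=\bigvee_{\mathbf r\in[\mathbf t]}e(G^{\mathbf Z}_{\mathbf r}). \tag{11}$$

Note also that substituting precomputed terms for variables commutes with forming $\mathit{val}_t$, and hence with applying $*$ to a literal or comparison.

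Now let $B$ be a member of the body of a rule $R$, and let $\theta$ be as in Appendix A. We check that $e(B^*\theta)=e(\tau(B\theta))$.

*Case 1:* $B$ is a literal or a comparison. The equality is an instance of (11).

*Case 2:* $B$ is an aggregate atom. Put $\mathbf v=\mathbf V\theta$. Case 1, applied to the ground instances of $\mathbf L$, gives

$$f(\mathbf x)=\bigvee_{\mathbf w}e\Big(\tau\big(\mathbf L^{\mathbf X,\mathbf V,\mathbf W}_{\mathbf x,\mathbf v,\mathbf w}\big)\Big).$$

So $f(\Delta)=e(\varphi_\Delta)$, where $\varphi_\Delta$ is formed for $B\theta$. If $[t\theta]$ is empty, both sides of the required equality are $0$ by (11). If $[t\theta]=\{r\}$, they are equal by (11) and Proposition 2.

Hence $\mathbf B^*\theta$ and $\tau(\mathbf B\theta)$ have a common value $b_\theta$. If the head of $R$ is empty, then $\tau^*R$ and $\tau R$ both have value $\bigwedge_\theta\neg b_\theta$. Otherwise, by the claim and (2),

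$$e(\tau^*R)=\bigwedge_\theta\ \bigwedge_{\mathbf r\in[\mathbf t\theta]}\big(b_\theta\to e(H(\mathbf r))\big)
=\bigwedge_\theta\Big(b_\theta\to\bigwedge_{\mathbf r\in[\mathbf t\theta]}e(H(\mathbf r))\Big)=e(\tau R).$$

Take the conjunction over the rules of $\Pi$. $\square$

This completes the proof of Theorem 1. The rest of the appendix concerns only Section 5.

### B.2 Proofs of Theorems 2 and 3

**Lemma 1.** *Every sentence provable in $HT^\omega_\#$ has value $1$ under every valuation.*

*Proof.* The $\omega$-rules preserve correctness, because $\forall$ is the minimum over instances. In view of B.1.1, only $\mathit{Defs}$ remains. We compare the right-hand sides of (8), with $\mathbf v$ in place of $\mathbf V$, with those of (7).

For an integer $n>0$, the value of $\exists_{\ge n}\mathbf X\,F$ is $\bigvee_{|\Delta|=n}f(\Delta)$. For $n\ge0$, the value of $\exists_{\le n}\mathbf X\,F$ is $\bigwedge_{|\Delta|=n+1}\neg f(\Delta)$. Including larger sets changes neither value, since enlarging $\Delta$ cannot increase $f(\Delta)$.

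For smaller $r$, the ranges in (7) contain $\Delta=\emptyset$, so the values are $1$ and $0$. For $r$ above all integers, the ranges are empty, so the values are $0$ and $1$. In each case they agree with (8). $\square$

**Lemma 2.** *Assume that the set of precomputed terms is countable. If $A$ and $B$ are sentences over $\sigma_1$ and $HT^\omega_\#$ does not prove $A\Rightarrow B$, then $e(A)=1$ and $e(B)<1$ for some valuation $e$.*

*Proof.* *Part 1: Choosing cases.* The *cases* of a closed instance of (4) are its three disjuncts. The *cases* of a closed instance $\exists X\,G$ of (5) are the sentences $G^X_t$, for precomputed $t$ of the sort of $X$.

Let $\Gamma$ be a finite set of sentences such that $\Gamma\Rightarrow B$ is unprovable. Then each of these instances has a case $C$ such that $\Gamma,C\Rightarrow B$ is unprovable. For (4), this follows from disjunction elimination. For (5), if every $\Gamma,G^X_t\Rightarrow B$ were provable, the $\omega$-rule would give $\Gamma\Rightarrow\forall X(G\to B)$, and the axiom $\exists X\,G$ would give $\Gamma\Rightarrow B$.

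There are countably many instances. Start with $\{A\}$ and add one such case for each instance in turn. Write $\vdash F$ if $\Gamma\Rightarrow F$ is provable for one of the finite sets $\Gamma$ so obtained. Then $\vdash$ is closed under intuitionistic consequence. It holds for $A$, for $\mathit{Std}$ and $\mathit{Defs}$, and for a case of every instance. It fails for $B$, and therefore for $\bot$.

*Part 2: Truth values.* For a sentence $F$, let $d(F)$ be $1$ if $\vdash F$, $0$ if $\vdash\neg F$, and $\frac12$ otherwise. Then

$$\vdash F\to G\quad\text{iff}\quad d(F)\le d(G). \tag{12}$$

*Left-to-right:* $\vdash F$ implies $\vdash G$, and $\vdash\neg G$ implies $\vdash\neg F$. *Right-to-left:* if $d(F)=0$ or $d(G)=1$, then $\vdash F\to G$ intuitionistically. Otherwise both values are $\frac12$, so the chosen case of (4) can only be $F\to G$.

By (12), $d$ obeys the same recursive clauses as a valuation:

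- *Falsity.* Clearly $d(\bot)=0$.
- *Conjunction and disjunction.* Suppose, by symmetry, that $d(F)\le d(G)$. Then $\vdash F\to G$, so $\vdash(F\land G)\leftrightarrow F$ and $\vdash(F\lor G)\leftrightarrow G$.
- *Implication.* If $d(F)\le d(G)$, then $d(F\to G)=1$. Otherwise, $\vdash G\to(F\to G)$ gives $d(G)\le d(F\to G)$, and $\vdash F\land(F\to G)\to G$ gives $d(F)\land d(F\to G)\le d(G)$. As $d(F)>d(G)$, it follows that $d(F\to G)=d(G)$.
- *Universal quantifier.* We have $\vdash\forall X\,F\to F^X_t$ for every $t$. The chosen case of (5) is the converse for one $t$.
- *Existential quantifier.* We have $\vdash F^X_t\to\exists X\,F$ for every $t$. Choose $u$ that maximizes $d(F^X_u)$. Then $d(F^X_t\to F^X_u)=1$ for all $t$. By the previous clause, $\vdash\forall X(F\to F^X_u)$, and so $\vdash\exists X\,F\to F^X_u$.

*Part 3: The valuation.* Let $e$ be the restriction of $d$ to precomputed atoms. If $r$ is the value of a closed term $t$, then $t=r$ belongs to $\mathit{Std}$, so evaluating the arguments of an atom does not change $d$. Each comparison of precomputed terms, or else its negation, also belongs to $\mathit{Std}$. By Part 2 and induction, $d$ and $e$ therefore agree on the sentences over $\sigma_0$.

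Both give value $1$ to $\mathit{Defs}$: $d$ by construction, and $e$ by Lemma 1. The right-hand sides in $\mathit{Defs}$ are over $\sigma_0$, so $d$ and $e$ agree on $\mathit{Atleast}$ and $\mathit{Atmost}$ atoms. By induction again, they agree on all sentences over $\sigma_1$. In particular, $e(A)=1$ and $e(B)<1$. $\square$

*Proof of Theorem 2.* The first assertion follows from Lemma 1, Proposition 3 and (3). For the converse, suppose that the equivalence is unprovable; say $\tau^*\Pi_1\Rightarrow\tau^*\Pi_2$ is unprovable. Lemma 2 and Proposition 3 give a valuation with $e(\tau\Pi_1)=1$ and $e(\tau\Pi_2)<1$. By (3), the programs are not strongly equivalent. $\square$

*Proof of Theorem 3.* By Proposition 1, the sentence has value $1$ under every valuation. Apply Lemma 2 with this sentence as $B$ and $\top$ as $A$. $\square$

### B.3 The countability assumption

Suppose that the set $P$ of precomputed terms is uncountable, and let $\Pi$ consist of the rules

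$$\begin{aligned}
&\leftarrow X=X\land\mathit{count}\{Y:p(Y,X)\land Y=Y+0\}\le0,\\
&\leftarrow p(Y,X)\land p(Y,Z)\land X\ne Z .
\end{aligned}$$

If $e(\tau\Pi)=1$, then every $x\in P$ has an integer $n$ with $e(p(n,x))>0$, and no integer serves two different $x$. This is impossible. By (3), $\Pi$ is strongly equivalent to the one-rule program $\leftarrow0=0$.

To see that $HT^\omega_\#$ does not prove this equivalence, use the collapsing algebra from the theory of forcing. This is the complete Boolean algebra of regular open subsets of $P^{\mathbb Z}$, with $P$ discrete. Give $p(n,x)$ the value $\{g:g(n)=x\}$ for integers $n$, and give all other precomputed atoms the value $\emptyset$. Treat comparisons as in Step 1, and define the $\mathit{Atleast}$ and $\mathit{Atmost}$ atoms by (8). Since (4) and (5) are classically valid, all axioms of $HT^\omega_\#$ have the top value, and its rules preserve correctness.

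For fixed $x$, the union over $n$ of the sets $\{g:g(n)=x\}$ is dense, so their join is the top element. For fixed $n$, these sets are pairwise disjoint. Hence $\tau^*\Pi$ has the top value, while the translation of $\leftarrow0=0$ has the bottom value. The equivalence of the two is therefore unprovable.
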